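\documentclass[11pt]{amsart}

\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\title[Orthonormal Bases for Fusion Frames and the RIP]{Orthonormal Bases for Fusion Frames and the Restricted Isometry Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We will show that if a family with restricted isometry constant $\epsilon$ is cut into $K$ blocks, none larger than the sparsity level, then the spans of the blocks have orthonormal bases whose union has restricted isometry constant $O(\epsilon+\epsilon^2\log K)$. In the worst case no choice of bases does better. We will also show that for arbitrarily many blocks of size at most $d$ the sharp order is $\epsilon+\epsilon^3d$.
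\end{abstract}

\maketitle

\section{Introduction}

A fusion frame represents a signal by its projections onto a family of subspaces \cite{CK}. To compute with one, we usually fix an orthonormal basis in each subspace. The fusion frame bounds and the angles between the subspaces are unaffected by this choice. The restricted isometry property (RIP) of compressed sensing \cite{CT} does depend on it, since a change of basis changes which coefficient vectors are sparse.

Bodmann, Cahill and Casazza \cite{BCC} obtained nearly tight, nearly orthogonal fusion frames by cutting a tight RIP frame into blocks and taking their spans. They then applied to a block the inverse square root of its frame operator, which makes it orthonormal. By \cite[Theorem 6.3]{BCC}, a family with RIP constant $\epsilon$ keeps the RIP when this is done to at most about $1/(16\epsilon^2)$ blocks. We know of no later published improvement for general RIP families. The related papers \cite{B,LG} concern angles between random, or randomly projected, subspaces.

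Our question is what happens when the subspaces are kept but we are free to choose the {\it best} orthonormal bases in them. The number of blocks which can always be handled then rises from order $\epsilon^{-2}$ to $\exp(c\epsilon^{-2})$, and this is optimal up to the value of $c$. The procedure of \cite{BCC} moves each vector by only $O(\epsilon)$, but the errors from different blocks can add up. Ours makes larger errors, of order $\sqrt\epsilon$, which are independent and have mean zero.

First we will find the exact order of the loss in the procedure of \cite{BCC}, which breaks down at order $\epsilon^{-3}$ blocks. Next we will construct an unbiased random orthonormalization and analyze it with the method of Krahmer and Ward \cite{KW}. Then we will give matching lower bounds which hold for every choice of bases. Finally, we will see that the exponential threshold is sharp even for unit norm tight frames whose blocks have the largest permitted size.

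\section{Fusion Frames and Block Orthonormalizations}

We identify a family $\{\varphi_i\}_{i=1}^M$ in $\CC^N$ with the matrix $\Phi$ having these columns. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants which may change from line to line, and $\asymp$ means equality up to such constants. A vector is {\it $s$-sparse} if it has at most $s$ nonzero entries. Throughout, $2\le s\le M$ and $0<\epsilon\le 1/2$.

\begin{definition}
The restricted isometry constant of $\Phi$ for sets of size $s$ is
\[ \delta_s(\Phi)=\max_{|S|\le s}\|(\Phi^*\Phi-I)_{S,S}\|. \]
\end{definition}

The paper \cite{BCC} uses the Riesz bounds $(1+\epsilon)^{-1}$ and $1+\epsilon$ instead. When $\delta_s\le1/2$ the two constants differ by a factor of at most $2$.

Suppose $\delta_s(\Phi)\le\epsilon$, and let $\{I_j\}_{j=1}^K$ be a partition of $\{1,\ldots,M\}$ into {\it blocks} with $|I_j|\le s$. Let $\Phi_j$ be the corresponding submatrices, $G_j=\Phi_j^*\Phi_j$, and $W_j=\operatorname{span}\{\varphi_i\}_{i\in I_j}$. For a unit norm tight frame, $\{W_j\}_{j=1}^K$ is the nearly tight fusion frame of \cite[Theorem 4.2]{BCC}.

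\begin{definition}
A block orthonormalization of $\Phi$ is a family $\Psi=\{\psi_i\}_{i=1}^M$ such that $\{\psi_i\}_{i\in I_j}$ is an orthonormal basis of $W_j$ for every $j$.
\end{definition}

Equivalently, $\Psi=\Phi T$, where $T=\bigoplus_jT_j$ and $T_jT_j^*=G_j^{-1}$. For $i\in I_j$ we write $t_i$ for the corresponding column of $T_j$. With $A=\Phi^*\Phi-\bigoplus_jG_j$ we have
\begin{equation}\label{basic}
\Psi^*\Psi-I=T^*AT,\qquad \|T\|^2\le2.
\end{equation}
The choice made in \cite{BCC} is the {\it symmetric} (or L\"owdin) orthonormalization $T_j=G_j^{-1/2}$.

\begin{problem}
How small can $\delta_s(\Psi)$ be made by the choice of $\Psi$?
\end{problem}

Let $\Delta(\epsilon,K,d)$ be the supremum of $\min_\Psi\delta_s(\Psi)$ over all $N,M,s$, all families with $\delta_s(\Phi)\le\epsilon$, and all partitions into at most $K$ blocks of size at most $\min(d,s)$. The value $\infty$ for $K$ or $d$ removes that restriction. Our main result is the following.

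\begin{theorem}\label{main}
For all $0<\epsilon\le1/2$, $K\ge2$ and $d\ge1$,
\[ \Delta(\epsilon,K,\infty)\asymp\epsilon+\epsilon^2\log K,\qquad
\Delta(\epsilon,\infty,d)\asymp\epsilon+\epsilon^3d. \]
\end{theorem}

The proof will be completed in Section \ref{Slower}. We start with two lemmas, one for upper bounds and one for lower bounds. The first is a standard splitting argument; compare \cite{NT}.

\begin{lemma}\label{sub}
If $k,k'$ are positive integers, $|S|\le ks$ and $|S'|\le k's$, then
\[ \|A_{S,S'}\|\le6\epsilon\sqrt{kk'}. \]
\end{lemma}

\begin{proof}
A principal submatrix of $A$ of order at most $s$ is the difference between a submatrix of $\Phi^*\Phi-I$ and its block diagonal part, so it has norm at most $2\epsilon$. Cut $S$ and $S'$ into at most $3k$ and $3k'$ sets of size at most $\lfloor s/2\rfloor$. This cuts $A_{S,S'}$ into at most $9kk'$ pieces of norm at most $2\epsilon$. The squared norm of a partitioned matrix is at most the sum of the squared norms of its pieces.
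\end{proof}

\begin{lemma}\label{test}
Let $\eta>0$ and let $\mathcal L$ be a set of blocks such that $\Phi_j^*\Phi_k=\eta B_j^*B_k$ for distinct $j,k\in\mathcal L$, where $\|B_j\|\le1$. Given a block orthonormalization $\Psi$, put
\begin{equation}\label{lambda}
\lambda=\bigl(2+\delta_s(\Psi)/\eta\bigr)^{1/2}.
\end{equation}
Then for every unit vector $w$, fewer than $s$ of the numbers
\[ |\ip{B_jt_i}{w}|,\qquad j\in\mathcal L,\ i\in I_j, \]
exceed $\lambda/\sqrt s$, and the squares of those which do have sum at most $\lambda^2$.
\end{lemma}

\begin{proof}
Let $x=(x_j)_{j\in\mathcal L}$ be an $s$-sparse unit vector. By \eqref{basic},
\[ \eta\Bigl\|\sum_jB_jT_jx_j\Bigr\|^2=\ip{ATx}{Tx}+\eta\sum_j\|B_jT_jx_j\|^2\le\eta\lambda^2. \]
Taking adjoints, the squares of any $s$ of our numbers have sum at most $\lambda^2$. Both claims follow.
\end{proof}

\section{Flat Matrices and the Symmetric Orthonormalization}

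In our examples the Gram matrix of each block will be built from a matrix of the following kind.

\begin{lemma}\label{flat}
There is an absolute constant $0<c_0\le1$ with the following property. For every $n\ge2$, at least half of the symmetric $n\times n$ matrices $H$ with zero diagonal and off-diagonal entries $\pm c_0/\sqrt n$ satisfy
\begin{equation}\label{flateq}
\|H_{S,S}\|^2\le\frac{|S|}{n}\log\frac{en}{|S|}\qquad\mbox{for all }S\ne\emptyset.
\end{equation}
We call these matrices flat. If $H$ is flat, then $\|H\|\le1$. If also $0<\eta\le1/2$ and $T$ is an $n\times n$ matrix with columns $t_i$ and $TT^*=(I-\eta H)^{-1}$, then
\begin{equation}\label{trace}
\frac1n\sum_{i=1}^n\ip{Ht_i}{t_i}\ge\frac{c_0^2\eta}{4}.
\end{equation}
\end{lemma}

\begin{proof}
Choose the signs at random. For a real unit vector $x$, Hoeffding's inequality gives $\PP(|\ip{Hx}{x}|>u)\le2e^{-nu^2/(4c_0^2)}$. If $|S|=k$, then $\|H_{S,S}\|$ is at most twice the maximum of $|\ip{Hx}{x}|$ over a $1/4$-net of the sphere of $\RR^S$ with at most $9^k$ points. So \eqref{flateq} fails with probability at most
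\[ \sum_{k=1}^n2\cdot9^k(en/k)^{k-k/(16c_0^2)}, \]
which is below $1/2$ for small $c_0$. The case $|S|=n$ gives $\|H\|\le1$. Finally, since $\tr H=0$,
\[ \tr(HTT^*)=\eta\tr\bigl(H^2(I-\eta H)^{-1}\bigr)\ge\tfrac12\eta\|H\|_F^2=\tfrac12\eta c_0^2(n-1).\qedhere \]
\end{proof}

We will specify families by their Gram matrices. If a positive semidefinite matrix has all diagonal blocks equal to $G=I-\eta H$ with $H$ flat, and all its other entries have modulus at most $\mu/s$, then it is the Gram matrix of a unit norm family with
\begin{equation}\label{gersh}
\delta_s(\Phi)\le\eta+\mu.
\end{equation}

\begin{proposition}\label{sym}
Suppose $\delta_s(\Phi)\le\epsilon$ and there are $K$ blocks of size at most $\min(d,s)$. With $k=\min(K,d)$, the symmetric orthonormalization satisfies
\[ \delta_s(\Psi)\le12(\epsilon+\epsilon^3k). \]
Moreover, for each $k\ge2$ there is such a family with $K=d=s=k$ whose symmetric orthonormalization has $\delta_s(\Psi)\ge c\epsilon^3k$.
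\end{proposition}

\begin{proof}
Let $x$ be an $s$-sparse unit vector and write $Tx=x+z$. Since $\|G_j^{-1/2}-I\|\le\epsilon$, we have $\|z\|\le\epsilon$. Also, $z$ is supported on the blocks which meet the support of $x$, so it is $ks$-sparse. Lemma \ref{sub} gives $|\ip{ATx}{Tx}|\le6\epsilon(1+\epsilon\sqrt k)^2$, which proves the upper bound.

For the example, take a flat $k\times k$ matrix $H$ and put $\eta=\epsilon/2$ and $v=He_1$. Let the Gram matrix have diagonal blocks $G=I-\eta H$ and off-diagonal blocks $\eta vv^*$. It is positive because $G\ge\eta vv^*$, and \eqref{gersh} gives $\delta_k(\Phi)\le\epsilon$. Since $H_{11}=0$ and $h((1-\eta h)^{-1/2}-1)\ge\eta h^2/4$ for $|h|\le1$,
\[ \ip{G^{-1/2}e_1}{v}=\ip{H(G^{-1/2}-I)e_1}{e_1}\ge\eta\|v\|^2/4\ge c\eta. \]
So the first vectors of the $k$ blocks of $\Psi$ have pairwise inner products at least $c\eta^3$. Testing on their sum gives $\delta_k(\Psi)\ge c\eta^3(k-1)$.
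\end{proof}

\section{Unbiased Orthonormalization and the Restricted Isometry Property}

In this section we will replace the factor $K$ in Proposition \ref{sym} by a logarithm, at the price of one power of $\epsilon$.

\begin{theorem}\label{upper}
If $\delta_s(\Phi)\le\epsilon$, then for every partition into blocks of size at most $s$ there is a block orthonormalization with
\[ \delta_s(\Psi)\le C\Bigl(\epsilon+\epsilon^2\log\frac{eM}{s}\Bigr). \]
It is obtained with probability at least $1/2$ by choosing the $T_j$ independently, each from a distribution depending only on $G_j$ and $\epsilon$.
\end{theorem}

The distribution comes from the next lemma, which orthonormalizes a block exactly while, on average, only rescaling it.

\begin{lemma}\label{unbiased}
Let $n\ge3$ and let $G$ be a Hermitian $n\times n$ matrix with $\|G-I\|\le\epsilon$. There is a random matrix $T$ with $TT^*=G^{-1}$ and $\EE T=e^{-7\epsilon}I$ such that for all $x,y\in\CC^n$,
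\[ \EE\exp\re\ip{(T-\EE T)x}{y}\le\exp\bigl(60\epsilon\|x\|^2\|y\|^2/n\bigr). \]
\end{lemma}

\begin{proof}
Work in an orthonormal eigenbasis $\{e_k\}$ of $G$, with eigenvalues $g_k$. Put $r_k=7\epsilon-\frac12\log g_k\in[6\epsilon,8\epsilon]$ and $R=\operatorname{diag}(r_k)$, so that $e^{-R}=e^{-7\epsilon}G^{1/2}$. For $k\ne l$ let
\[ a_{kl}=\frac1{n-2}\Bigl(r_k+r_l-\frac1{n-1}\sum_{i=1}^nr_i\Bigr),\qquad J_{kl}=e_ke_l^*-e_le_k^*. \]
Then $0\le a_{kl}\le30\epsilon/n$ and $\sum_{l\ne k}a_{kl}=r_k$. Hence $\sum_{k<l}a_{kl}J_{kl}J_{kl}^*=R$.

Take independent real Brownian motions $\beta_{kl}$, put $\Omega_t=\sum_{k<l}\sqrt{2a_{kl}}\,\beta_{kl}(t)J_{kl}$, and solve the linear It\^o equation
\[ dU_t=U_t(d\Omega_t-R\,dt),\qquad U_0=I. \]
Since $\Omega_t^*=-\Omega_t$ and $d\Omega_t\,d\Omega_t^*=2R\,dt$, It\^o's formula gives $d(U_tU_t^*)=0$. So $U_t$ is unitary, and $T=G^{-1/2}U_1$ satisfies $TT^*=G^{-1}$.

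The bounded process $X_t=G^{-1/2}U_te^{-(1-t)R}$ satisfies
\[ dX_t=G^{-1/2}U_t\,d\Omega_t\,e^{-(1-t)R}. \]
It is therefore a martingale from $X_0=e^{-7\epsilon}I$ to $X_1=T$. Put $x_t=e^{-(1-t)R}x$ and $y_t=U_t^*G^{-1/2}y$. By Lagrange's identity,
\[ \sum_{k<l}|\ip{J_{kl}x_t}{y_t}|^2\le\|x_t\|^2\|y_t\|^2\le2\|x\|^2\|y\|^2. \]
So the quadratic variation of $\re\ip{X_tx}{y}$ on $[0,1]$ is at most $120\epsilon\|x\|^2\|y\|^2/n$. The associated exponential martingale has mean one, which gives the estimate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Use Lemma \ref{unbiased} independently on each block with $|I_j|\ge3$, and take $T_j=G_j^{-1/2}$ on the others. Fix an $s$-sparse unit vector $x=(x_j)_{j=1}^K$. Call block $j$ {\it light} if $|I_j|\ge3$ and $\|x_j\|^2\le|I_j|/s$. Write $Tx=u+\zeta$, where $\zeta_j=(T_j-\EE T_j)x_j$ on the light blocks and $\zeta_j=0$ elsewhere.

On a light block $u_j=e^{-7\epsilon}x_j$. So $u$ is independent of $\zeta$, and $\|u\|^2\le2$. The blocks with $|I_j|<s\|x_j\|^2$ have total size at most $s$, and on every other block $u_j$ has at most twice as many nonzero entries as $x_j$. Thus $u$ is $3s$-sparse, and Lemma \ref{sub} gives
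\begin{equation}\label{uu}
|\ip{Au}{u}|\le36\epsilon.
\end{equation}

Let $\Lambda$ be the diagonal matrix with entries $\|x_j\|/\sqrt{|I_j|}$ on each light block and $0$ elsewhere. With $\kappa^2=120\epsilon$, the lemma gives
\begin{equation}\label{laplace}
\EE\exp\re\ip{\zeta}{y}\le\exp(\kappa^2\|\Lambda y\|^2/2)=\EE\exp\re\ip{\kappa\Lambda g}{y},
\end{equation}
where $g$ is a standard Gaussian vector in $\RR^{2M}=\CC^M$.

We now argue as in \cite[Proposition 5.4]{KW}. Sort the diagonal entries of $\Lambda$ in decreasing order, cut them into consecutive groups of $s$, and let $m_k$ be the largest entry in group $k$. Then $m_1^2\le1/s$, and $m_{k+1}^2$ is at most the mean square of group $k$. Since $\|\Lambda\|_F\le1$, we get $\sum_km_k^2\le2/s$. By Lemma \ref{sub}, the $(k,l)$ piece of $\Lambda A\Lambda$ has norm at most $6\epsilon m_km_l$ and rank at most $s$, while the $k$th piece of $\Lambda Au$ has norm at most $6\sqrt6\,\epsilon m_k$. Summing squares,
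\begin{equation}\label{kw}
\|\Lambda A\Lambda\|\le\frac{12\epsilon}{s},\qquad
\|\Lambda A\Lambda\|_F\le\frac{12\epsilon}{\sqrt s},\qquad
\|\Lambda Au\|\le\frac{21\epsilon}{\sqrt s}.
\end{equation}
Let $\tau\ge1$. Conditioning on $u$, we obtain from \eqref{laplace}, \eqref{kw} and Markov's inequality that
\begin{equation}\label{uz}
\PP\bigl(|\re\ip{\zeta}{Au}|>C\epsilon^{3/2}\sqrt\tau\bigr)\le2e^{-s\tau}.
\end{equation}

For the remaining term we follow the decoupling proof of the Hanson--Wright inequality \cite[Chapter 6]{V}. Since $A$ has zero diagonal blocks, $\ip{A\zeta}{\zeta}$ is the average of $4\re\ip{A\zeta_J}{\zeta_{J^c}}$ over all unions $J$ of blocks. The restrictions $\zeta_J$ and $\zeta_{J^c}$ are independent, so we may apply \eqref{laplace} to each in turn. If $\mu_k$ are the singular values of $(\Lambda A\Lambda)_{J^c,J}$ and $|\theta|\le cs/\epsilon^2$, then by \eqref{kw},
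\begin{align*}
\EE\exp\bigl(4\theta\re\ip{A\zeta_J}{\zeta_{J^c}}\bigr)
&\le\EE\exp\bigl(4\theta\kappa^2\re\ip{\Lambda A\Lambda g_J}{g_{J^c}}\bigr)\\
&=\prod_k(1-16\theta^2\kappa^4\mu_k^2)^{-1}\le\exp(C\theta^2\epsilon^4/s).
\end{align*}
By Jensen's inequality the same bound holds for $\EE\exp(\theta\ip{A\zeta}{\zeta})$. Taking $\theta=\pm cs/\epsilon^2$ gives
\begin{equation}\label{zz}
\PP\bigl(|\ip{A\zeta}{\zeta}|>C\epsilon^2\tau\bigr)\le2e^{-s\tau}.
\end{equation}

Since $2\epsilon^{3/2}\sqrt\tau\le\epsilon+\epsilon^2\tau$, the estimates \eqref{uu}, \eqref{uz} and \eqref{zz} show that $|\ip{T^*ATx}{x}|\le C(\epsilon+\epsilon^2\tau)$ outside an event of probability $4e^{-s\tau}$. For each $S$ with $|S|=s$, take a $1/4$-net of the sphere of $\CC^S$ with at most $81^s$ points. By \eqref{basic}, $\delta_s(\Psi)$ is at most twice the maximum of $|\ip{T^*ATx}{x}|$ over these points, and there are at most $(81eM/s)^s$ of them. A union bound with $\tau=7\log(eM/s)$ finishes the proof.
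\end{proof}

\section{Lower Bounds for Every Choice of Orthonormal Bases}\label{Slower}

In this section we will show that both upper bounds are sharp. The bases may be chosen with full knowledge of the family, so we need a construction which forces at least one block to pass any prescribed list of linear tests. It uses DeVore's polynomial incidence matrices \cite{DV}.

\begin{proposition}\label{force}
Let $H$ be a flat $n\times n$ matrix, $\eta=\epsilon/3$ and $\xi_1,\ldots,\xi_m\in[-1,1]^n$. Let $s=q\ge mn$ be a prime. There is a unit norm family with $\delta_s(\Phi)\le\epsilon$, consisting of $q^3$ blocks with $G_j=I-\eta H$, such that every block orthonormalization has a block $j$ with
\[ |\ip{t_i}{\xi_a}|\le\lambda\qquad\mbox{for all }i\in I_j,\ 1\le a\le m, \]
where $\lambda$ is given by \eqref{lambda}.
\end{proposition}

\begin{proof}
Index the blocks by the polynomials $p$ of degree at most $2$ over $\FF_q$, and define $B_p:\CC^n\to\ell_2(\{1,\ldots,m\}\times\FF_q)$ by
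\[ B_pt=q^{-1/2}\sum_{a=1}^m\ip{t}{\xi_a}e_{(a,p(a))}. \]
Then $\|B_p\|^2\le mn/q\le1$. Let the Gram matrix have diagonal blocks $G=I-\eta H$ and off-diagonal blocks $\eta B_p^*B_{p'}$. It is positive because $G\ge\eta B_p^*B_p$. Distinct polynomials agree in at most two points, so the entries of $B_p^*B_{p'}$ have modulus at most $2/q$. By \eqref{gersh}, $\delta_s(\Phi)\le3\eta$.

Apply Lemma \ref{test} to each of the $mq$ coordinate vectors $w$. Fewer than $mq^2\le q^3$ columns fail one of the tests, so some block contains no such column.
\end{proof}

We will use the following result of Giannopoulos and Hartzoulaki \cite{GH}; see also \cite{LPRT}. For all large $n$ there are $n^2$ vectors in $\{-1,1\}^n$ whose absolutely convex hull contains $c(B_\infty^n\cap\sqrt{\log n}\,B_2^n)$, where $B_p^n$ is the unit ball of real $\ell_p^n$. Take polars and treat real and imaginary parts separately. It follows that if $t\in\CC^n$ has $|\ip{t}{\xi}|\le\lambda$ for each of these vectors $\xi$, then
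\begin{equation}\label{split}
t=x+z,\qquad\|x\|_1\le C\lambda,\qquad\|z\|\le C\lambda/\sqrt{\log n}.
\end{equation}
We also note that for flat $H$ and any decomposition $t=x+z$, expanding $\ip{H(t-x)}{t-x}$ gives
\begin{equation}\label{quad}
|\ip{Ht}{t}|\le\|z\|^2+2\|Ht\|_\infty\|x\|_1+|\ip{Hx}{x}|.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
The upper bounds follow from Theorem \ref{upper}, since $M\le Ks$, and from Proposition \ref{sym}. Two unit vectors with inner product $\epsilon$, each forming a block, show that both quantities are at least $\epsilon$. So it suffices to prove, for $K$ and $d$ above an absolute constant, that
\[ \Delta(\epsilon,K,\infty)\ge c\epsilon^2\log K-\epsilon,\qquad\Delta(\epsilon,\infty,d)\ge c\epsilon^3d-\epsilon. \]
Let $\eta=\epsilon/3$.

For the first inequality take $n=\lfloor K^{1/10}\rfloor$ and a flat $H$. Apply Proposition \ref{force} to the $n^2$ sign vectors above together with the $n$ rows of $\sqrt nH$. We can choose $q\le4n^3$, so there are at most $K$ blocks. Given any block orthonormalization, the columns $t_i$ of some block satisfy both \eqref{split} and $\|Ht_i\|_\infty\le\lambda/\sqrt n$. Since $|\ip{Hx}{x}|\le\|x\|_1^2/\sqrt n$, we get from \eqref{trace} and \eqref{quad} that
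\[ \frac{c_0^2\eta}4\le C\lambda^2\Bigl(\frac1{\log n}+\frac1{\sqrt n}\Bigr). \]
Hence $\delta_s(\Psi)=\eta\lambda^2-2\eta\ge c\epsilon^2\log K-\epsilon$.

For the second inequality take $n=d$, use all $2^n$ sign vectors as tests, and put $\lambda^2=2+\Delta(\epsilon,\infty,d)/\eta$. For every flat $H$, Proposition \ref{force} provides a matrix $T_H$ with $T_HT_H^*=(I-\eta H)^{-1}$ whose columns have real and imaginary parts of $\ell_1$ norm at most $\lambda$. So all the $T_H$ lie in the $\ell_1$ ball of radius $\rho=2\lambda n$ in $\RR^{2n^2}$.

By Hoeffding's inequality, a Hamming ball of radius $\frac14\binom n2$ contains at most a fraction $\exp(-\frac18\binom n2)$ of the sign patterns. For large $n$, a greedy selection therefore gives at least $e^{n^2/20}$ flat matrices with $\|H-H'\|_F\ge c\sqrt n$ for each pair. Writing $G=I-\eta H$ and $G'=I-\eta H'$, we have
\[ \eta(H-H')=G(T_HT_H^*-T_{H'}T_{H'}^*)G', \]
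and so $\|T_H-T_{H'}\|_F\ge c\eta\sqrt n$.

Now we use Maurey's argument \cite{P}. A point of the $\ell_1$ ball is the mean of a random vertex, so it lies within Euclidean distance $\rho/\sqrt k$ of an average of $k$ vertices. The number of these averages is at most $\binom{4n^2+k}{k}\le(e+4en^2/k)^k$. This is less than $e^{n^2/20}$ if $k=\lceil\gamma n^2\rceil$ for a small absolute constant $\gamma$ and $n$ is large. Then two of our matrices are close to the same average, and
\[ c\eta\sqrt n\le2\rho/\sqrt k\le4\lambda/\sqrt\gamma. \]
Thus $\lambda^2\ge c\eta^2d$, which gives the second inequality.
\end{proof}

The last argument bounds from below the $\ell_1$ norms in a rank one decomposition of a positive matrix. A related bound, for decompositions with any number of terms, is due to Bandeira, Mixon and Steinerberger \cite{BMS}.

\section{Tight Frames with Blocks of Full Size}

The blocks in Section \ref{Slower} are much smaller than $s$, and the families need not be tight. We will now show that neither feature is responsible for the exponential threshold. In this section $q$ is a prime larger than a suitable absolute constant, and $L=\log q$.

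\begin{theorem}\label{full}
If $L\le\epsilon^{-3}$, there is a unit norm family with $\delta_s(\Phi)\le\epsilon$, consisting of $q^8$ blocks of exactly $s=q$ vectors, such that every block orthonormalization satisfies
\[ \delta_s(\Psi)\ge c\epsilon^2L-\epsilon. \]
\end{theorem}

The proof requires three lemmas. The first supplies the tests. Recall that two orthonormal bases of $\CC^q$ are {\it mutually unbiased} if all inner products between them have modulus $q^{-1/2}$.

\begin{lemma}\label{alg}
There are isometries $E_j:\CC^q\to\CC^{q^2}$, $j\in\FF_q^4$, and a set $\mathcal Q$ of $q^5$ unit vectors in $\CC^{q^2}$ such that:
\begin{enumerate}
\item For each $j$ there is a union $\cV_j$ of $q$ mutually unbiased bases of $\CC^q$ with $E_j\cV_j\subset\mathcal Q$.
\item For $j\ne j'$ the entries of $E_j^*E_{j'}$ have modulus at most $9/q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi(a)=e^{2\pi ia/q}$. We use the Weil--Deligne bound \cite[Th\'eor\`eme 8.4]{D}: if a polynomial $P$ on $\FF_q^n$ has degree $k$ prime to $q$ and nonsingular leading form, then $|\sum\chi(P)|\le(k-1)^nq^{n/2}$.

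Identify $\CC^{q^2}$ with the functions of $(x,z)\in\FF_q^2$. Let $\mathcal Q$ consist of the functions $q^{-1}\chi(Q)$, where $Q$ has degree at most $2$ and no constant term. For $j=(u,\alpha,\beta,\gamma)$ put $y=x+uz$ and $Q_j=z(\alpha y+\beta z+\gamma)$, and let $E_j$ have the columns
\[ q^{-1}\chi(Q_j+y^4+\beta y^3+by),\qquad b\in\FF_q. \]
They form an orthonormal basis of the space of functions $\chi(Q_j)f(y)$. This space contains the elements $q^{-1}\chi(Q_j+ay^2+by)$ of $\mathcal Q$. For each $a\in\FF_q$ these form an orthonormal basis, and the bases are mutually unbiased because Gauss sums have modulus $\sqrt q$. This proves (1).

For (2) we must bound a character sum over $\FF_q^2$ by $9q$. If $u\ne u'$, then $(y,y')$ are coordinates in which the phase has leading form $\pm(y^4-y'^4)$, so the sum is at most $9q$. If $u=u'$ and $\beta\ne\beta'$, the sum over $z$ with $y$ fixed is a Gauss sum times a quadratic phase in $y$. The remaining sum over $y$ has a cubic phase, so the total is at most $2q$. If $u=u'$ and $\beta=\beta'$, the sum over $z$ vanishes unless $(\alpha-\alpha')y+\gamma-\gamma'=0$. This holds for at most one $y$, so the total is at most $q$.
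\end{proof}

These tests are not random, so we need a substitute for \eqref{split}. Let $\cV$ be any union of $q$ mutually unbiased bases of $\CC^q$. It is a $q$-tight frame of $q^2$ vectors. Let $\|t\|_\cV^2$ be the sum of the $q$ largest of the numbers $|\ip tv|^2$, $v\in\cV$. Then $\|t\|\le\|t\|_\cV$, and separating the $q$ largest terms from the others gives
\begin{equation}\label{dual}
\Bigl|\sum_{v\in\cV}b_v\ip vt\Bigr|\le\bigl(\|b\|+q^{-1/2}\|b\|_1\bigr)\|t\|_\cV.
\end{equation}
Put $\cB=\{\re t:\|t\|_\cV\le1\}\subset\RR^q$.

\begin{lemma}\label{width}
If $y\in[-1,1]^q$ and $\sigma$ is uniform on $\{-1,1\}^q$, then
\[ \EE\sup_{a\in\cB}\sum_i\sigma_iy_ia_i\le\omega(y):=5\bigl(L^{-1/2}\|y\|+q^{1/3}\bigr). \]
\end{lemma}

\begin{proof}
Let $g_i$ be independent standard complex Gaussians, with $\EE|g_i|^2=1$, and let $X=(g_iy_i)_i$. Taking $\sigma_i=\operatorname{sign}\re g_i$, we have $\EE(g_i\mid\sigma)=\sigma_i/\sqrt\pi$. By Jensen's inequality, the left side is at most $\sqrt\pi\,\EE\sup_{\|t\|_\cV\le1}|\ip Xt|$.

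Let $Y=\operatorname{diag}(y_i^2)$ and $\kappa_v=\ip{Yv}{v}^{1/2}$, so that $\sum_v\kappa_v^2=q\|y\|^2\le q^2$. Omitting the $v$ with $\kappa_v=0$, write $\ip Xv=\kappa_v\gamma_v$, where each $\gamma_v$ is a standard complex Gaussian. Put $\tau=L/6$ and
\[ h(z)=\frac{e^\tau}{1+\tau}\,z\,\mathbf 1_{\{|z|^2>\tau\}},\qquad h_0(z)=h(z)-z. \]
Under the Gaussian measure, $\EE h(z)\bar z=1$, $\EE|h|\le\tau^{-1/2}$ and $\EE|h_0|^2\le\EE|h|^2\le q^{1/6}$. The function $h_0$ commutes with rotations of $\CC$ and is orthogonal to $1$, $z$ and $\bar z$, so its Hermite expansion has no terms of degree less than $2$. Rotating $\gamma_{v'}$ to make the correlation nonnegative and applying Mehler's formula, we get
\[ \bigl|\EE h_0(\gamma_v)\overline{h_0(\gamma_{v'})}\bigr|\le q^{1/6}\frac{|\ip{Yv}{v'}|^2}{\kappa_v^2\kappa_{v'}^2}. \]

By tightness $X=\sum_vb_vv-Z$, where $b_v=\kappa_vh(\gamma_v)/q$ and $Z=q^{-1}\sum_v\kappa_vh_0(\gamma_v)v$. We have
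\[ \EE\|b\|_1\le\sqrt{q/\tau}\,\|y\|,\qquad\EE\|b\|^2\le q^{1/6}. \]
Next we use $|\ip v{v'}|\le q^{-1/2}$ for $v\ne v'$, the inequality $2/(\kappa_v\kappa_{v'})\le\kappa_v^{-2}+\kappa_{v'}^{-2}$, and $\sum_{v'}|\ip{Yv}{v'}|^2=q\|Yv\|^2\le q\kappa_v^2$. These give
\[ \EE\|Z\|^2\le q^{1/6-2}\Bigl(\sum_v\kappa_v^2+q^{-1/2}\sum_{v,v'}\frac{|\ip{Yv}{v'}|^2}{\kappa_v^2}\Bigr)\le2q^{2/3}. \]
By \eqref{dual}, $\EE\sup|\ip Xt|\le\sqrt{6/L}\,\|y\|+q^{1/12}+\sqrt2q^{1/3}$, and the lemma follows.
\end{proof}

\begin{lemma}\label{structure}
Let $m=\lceil L^{1/3}\rceil$. There are diagonal sign matrices $D_1,\ldots,D_m$ such that, with $\|t\|_*^2=\frac1m\sum_{r=1}^m\|D_rt\|_\cV^2$, every $t\in\CC^q$ can be written as $t=x+z$, where
\[ x\mbox{ is }(4q/L^3)\mbox{-sparse},\qquad\|x\|\le\|t\|_*,\qquad\|z\|\le CL^{-1/2}\|t\|_*. \]
\end{lemma}

\begin{proof}
Put $k_{-1}=0$ and $k_\ell=\lceil qL^{(\ell-28)/8}\rceil$ for $0\le\ell\le28$. For $\ell\ge1$ we have $2k_{\ell-1}\le k_\ell\le2L^{1/8}k_{\ell-1}$. Let $\mathcal Y_\ell$ be the set of $k_\ell$-sparse vectors in $[-1,1]^q$ whose entries are integer multiples of $1/L$. Then
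\[ |\mathcal Y_\ell|\le(eq/k_\ell)^{k_\ell}(2L+1)^{k_\ell}\le L^{5k_\ell}. \]
By Lemma \ref{width} and Markov's inequality, the closed convex set
\[ \mathcal C_y=\Bigl\{\sigma\in\RR^q:\sup_{a\in\cB}\sum_i\sigma_iy_ia_i\le2\omega(y)\Bigr\} \]
contains at least half of $\{-1,1\}^q$. Talagrand's inequality \cite{T} says that a random sign vector has Euclidean distance more than $u$ from such a set with probability at most $2e^{-u^2/16}$.

Take independent random sign vectors $\sigma^{(1)},\ldots,\sigma^{(m)}$ and let $u_\ell^2=200k_\ell(\log L)/m$. The probability that at least half of them are farther than $u_\ell$ from a given $\mathcal C_y$ is at most $4^mL^{-6k_\ell}$. Since $\sum_\ell4^mL^{-k_\ell}<1$, we can fix the signs so that for every $\ell$ and every $y\in\mathcal Y_\ell$, more than half of the $\sigma^{(r)}$ are within $u_\ell$ of $\mathcal C_y$. Let $D_r=\operatorname{diag}\sigma^{(r)}$.

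We may assume $\|t\|_*=1/2$. Let $a$ be the real or the imaginary part of $t$. Then $D_ra\in\cB$ for more than half of the $r$. For $y\in\mathcal Y_\ell$, choose one of these $r$ with $\sigma^{(r)}$ within $u_\ell$ of $\mathcal C_y$. This gives
\begin{equation}\label{ya}
\ip ya=\sum_i\sigma_i^{(r)}y_i(D_ra)_i\le2\omega(y)+u_\ell\Bigl(\sum_iy_i^2a_i^2\Bigr)^{1/2}.
\end{equation}

Rank the entries of $a$ by decreasing modulus. Let $a^{(\ell)}$ be the part of $a$ with ranks in $(k_{\ell-1},k_\ell]$, and let $\nu_\ell=\|a^{(\ell)}\|\le1$. Fix $\ell\ge1$ with $\nu_\ell>0$. The entries of $a^{(\ell)}$ have modulus at most $\beta=\nu_{\ell-1}\sqrt{2/k_{\ell-1}}$. Round $a^{(\ell)}/\beta$ toward zero to obtain $y\in\mathcal Y_\ell$. Then $\beta\|y\|\le\nu_\ell$ and $\|a^{(\ell)}-\beta y\|\le\beta\sqrt{k_\ell}/L$, so by \eqref{ya},
\[ \nu_\ell^2\le\beta\ip ya+\frac{\nu_\ell\beta\sqrt{k_\ell}}L
\le\nu_\ell\Bigl(\frac{10}{\sqrt L}+\beta u_\ell+\frac{\beta\sqrt{k_\ell}}L\Bigr)+10\beta q^{1/3}. \]
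Here $\beta\sqrt{k_\ell}\le2L^{1/16}\nu_{\ell-1}$. Since $\frac16-\frac1{16}>\frac1{10}$ and $q$ is large, we have $\beta u_\ell+\beta\sqrt{k_\ell}/L\le L^{-1/10}\nu_{\ell-1}$ and $10\beta q^{1/3}\le1/L$. Hence
\[ \nu_\ell\le11L^{-1/2}+L^{-1/10}\nu_{\ell-1}. \]
It follows that $\nu_\ell\le CL^{-1/2}$ for $5\le\ell\le28$. So we obtain $x$ by keeping the $k_4\le2q/L^3$ largest entries of the real part of $t$ and the $k_4$ largest entries of its imaginary part.
\end{proof}

\begin{proof}[Proof of Theorem \ref{full}]
Let $\eta=\epsilon/10$, let $H$ be a flat $q\times q$ matrix, and put $G=I-\eta H$. For $j\in\FF_q^4$ let $D_{j,1},\ldots,D_{j,m}$ be given by Lemma \ref{structure} for $\cV_j$. Let $\pi_j$ be the polynomial of degree at most $3$ with coefficient vector $j$, and define an isometry $P_j:\ell_2(\FF_q)\to\ell_2(\FF_q^2)$ by $P_je_y=e_{(y,\pi_j(y))}$. Put
\[ B_{j,0}=P_jH,\qquad B_{j,r}=E_jD_{j,r}\quad(1\le r\le m). \]
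These are contractions, and for $j\ne j'$ the entries of $B_{j,r}^*B_{j',r}$ have modulus at most $9/q$. For $r=0$ this holds because $\pi_j$ and $\pi_{j'}$ agree in at most three points.

Index the blocks by pairs $(j,k)\in\FF_q^4\times\FF_q^4$. For $0\le r\le m$, a {\it line of slope $r$} is a set $\{(j,k_0+rj):j\in\FF_q^4\}$. The lines of each slope partition the blocks, and two distinct blocks lie on at most one common line. Let the Gram matrix have diagonal blocks $G$. For distinct $(j,k)$ and $(j',k')$, let the corresponding block be $\eta B_{j,r}^*B_{j',r}$ if they lie on a line of slope $r$, and $0$ if they lie on no common line. This matrix is a sum of one positive matrix for each line and a block diagonal matrix with blocks
\[ G-\eta\sum_{r=0}^mB_{j,r}^*B_{j,r}\ge(1-(m+2)\eta)I\ge0, \]
where we used $m\le1+1/\epsilon$. By \eqref{gersh}, $\delta_q(\Phi)\le10\eta=\epsilon$.

Fix a block orthonormalization and define $\lambda$ by \eqref{lambda}. A line of slope $r\ge1$ carries $q^5$ columns. If $t_i$ belongs to the block $(j,k)$ and $v\in\cV_j$, then $\ip{D_{j,r}t_i}{v}=\ip{B_{j,r}t_i}{E_jv}$ and $E_jv\in\mathcal Q$. Therefore
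\[ \|D_{j,r}t_i\|_{\cV_j}^2\le\lambda^2+\sum_{w\in\mathcal Q}|\ip{B_{j,r}t_i}{w}|^2\,\mathbf 1_{\{|\ip{B_{j,r}t_i}{w}|>\lambda/\sqrt q\}}. \]
By Lemma \ref{test} and $|\mathcal Q|=q^5$, the mean of the right side over the line is at most $2\lambda^2$. Averaging over lines and slopes, the mean of $\|t_i\|_*^2$ over all columns is at most $2\lambda^2$, where each column is measured in the norm belonging to its block. The same argument for slope $0$, with the $q^2$ coordinate vectors in place of $\mathcal Q$, shows that the mean of $q\|Ht_i\|_\infty^2$ is at most $2\lambda^2$.

Finally, insert the decomposition of Lemma \ref{structure} in \eqref{quad}. We have $\|x\|_1\le2\sqrt{q/L^3}\,\|t_i\|_*$, and \eqref{flateq} gives $|\ip{Hx}{x}|\le C\|t_i\|_*^2/L$. Thus
\[ |\ip{Ht_i}{t_i}|\le\frac CL\bigl(\|t_i\|_*^2+q\|Ht_i\|_\infty^2\bigr). \]
Averaging and using \eqref{trace}, we get $\lambda^2\ge c\eta L$. Since $\delta_s(\Psi)=\eta\lambda^2-2\eta$, the theorem follows.
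\end{proof}

\begin{corollary}\label{tight}
For every sufficiently small $\epsilon$ there are an integer $s$ and a unit norm tight frame with $\delta_s(\Phi)\le\epsilon$, partitioned into at most $\exp(C/\epsilon^2)$ blocks of exactly $s$ vectors, such that every block orthonormalization has $\delta_s(\Psi)\ge2$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{full} with $\epsilon/2$ and a prime $q$ with $C_1\epsilon^{-2}\le\log q\le2C_1\epsilon^{-2}$, where $C_1$ is a large absolute constant. We get a family $\{\varphi_i\}$ in $\CC^N$, $N=q^9$, with all the required properties except tightness. Let $S$ be its frame operator. The $N^2$ time-frequency shifts $U_g$ of $\CC^N$ satisfy $\sum_gU_gSU_g^*=N(\tr S)I$. Choose a prime $N^2\le p\le2N^2$ and mutually unbiased bases $\{f_{g,k}\}_{k=1}^p$ of $\CC^p$, one for each $g$. Then
\[ \{U_g\varphi_i\otimes f_{g,k}\}_{g,k,i} \]
is a unit norm tight frame made of $N^2p$ isometric copies of the original family. Inner products between different copies have modulus at most $p^{-1/2}$, so its constant is at most $\epsilon/2+q/\sqrt p\le\epsilon$. Partition each copy as before. There are at most $2q^{44}$ blocks, and a block orthonormalization of the frame restricts to one of each copy.
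\end{proof}

So for small $\epsilon$ we can orthonormalize all the blocks within their spans and keep $\delta_s(\Psi)\le1/2$ whenever
\[ K\le\exp(c/\epsilon^2)\qquad\mbox{or}\qquad d\le c/\epsilon^3, \]
and each condition is optimal up to the value of $c$. In our examples it is the upper Riesz bound which is shown to fail. We have not determined the worst case for the lower Riesz bound alone, or the joint dependence of $\Delta(\epsilon,K,d)$ on $K$ and $d$.

\end{document}
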